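# Sharp Thresholds for Derivative-Free Penalty Methods in Mixed-Integer Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** The algorithms DFL and EDFL of Liuzzi, Lucidi and Rinaldi treat black-box mixed-integer problems by coordinate linesearches on a penalty function with parameter $\epsilon$ and exponent $q$. They were stated to reach stationary and extended stationary points, respectively, for every $q>1$. We show that the first statement, under its original assumptions, holds for all algorithmic parameters if and only if $q>(1+\sqrt5)/2$. For the remaining exponents, the iterates can converge to a nonstationary point of a linear problem from an open set of continuous starting values. The second statement fails for every $q>1$. Above the threshold, we also determine how long the grid search of EDFL must be. Among descent searches whose steplengths come from a geometric progression, and which do not return to the current integer values, a budget of $o(\epsilon^{-1/(q-1)})$ coordinate steps never guarantees extended stationarity. Any positive multiple of $\epsilon^{-1/(q-1)}$ suffices for a greedy search. The negative results assume that the stepsize parameters are powers of a common number, as with halving and doubling from unit steps.

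**Keywords** Mixed integer nonlinear programming · Derivative-free optimization · Sequential penalty methods · Lower bounds

**Mathematics Subject Classification** 90C11 · 90C30 · 90C56

## 1 Introduction

A method for black-box mixed-integer problems must decide, from function values alone, how accurately to optimize the continuous variables. It must do so both for the current integer values and for the neighboring ones. In [2], promising neighbors are examined by an extended poll, whose number of steps is not fixed in advance. A related linesearch model is given in [3]. In [4], linesearch methods are developed for bound-constrained mixed-integer problems. In [1], these are combined with the sequential penalty technique of [5], giving the algorithms DFL and EDFL. The latter examines a promising neighbor by a single coordinate sweep, called the grid search.

Later work uses other merit functions. In [6], an exact penalty is paired with dense sets of directions. In [7], a direct search method for continuous problems is proved convergent for penalty exponents in $]1,2]$, with an updating rule that corresponds to our condition $p(q-1)>1$ below. Tying the stepsize to the penalty parameter in direct search goes back at least to [8]. Limits of the convergence theory of other direct search methods are exhibited in [9–11]. It is also well known that coordinate search can stall at an oblique constraint that is enforced exactly [12]. A smooth penalty is meant to remove that obstruction.

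In this paper, we determine how far the two main results of [1] extend. DFL reduces $\epsilon$ only when its stepsizes are at most $\epsilon^p$, and the printed algorithm has $p=q$. Our positive results use the two assumptions of [1]. Our counterexamples take the stepsize parameters to be powers of a common number.

1. Stationarity is guaranteed if and only if $p(q-1)>1$ (Theorems 3.1 and 3.2). For $p=q$ the threshold is the golden ratio, and failure includes the threshold itself.
2. When $p(q-1)>1$, the printed grid search does not guarantee extended stationarity. Within the class of Definition 4.1, the necessary and sufficient budget has order $\epsilon^{-1/(q-1)}$ (Theorems 4.1 and 4.2). The lower bound holds even if function evaluations are free.
3. For DFL, the assumption of [1] on the feasibility of discrete neighbors cannot be dropped (Corollary 4.1).

The sufficiency half of item 1 adapts familiar arguments [1, 5, 7]. To our knowledge, its necessity and the bounds in item 2 are new. The main tool is a family of intervals that descent steps with geometric lengths cannot leave.

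Section 2 fixes the notation. Section 3 treats DFL and Section 4 treats EDFL. Section 5 contains conclusions, and a technical result is proved in the Appendix.

## 2 Definitions and Notations

We consider the problem
$$\min f(x)\quad\text{s.t.}\quad g(x)\le0,\quad x\in\mathcal X\cap\mathcal Z. \tag{1}$$
Here $\mathcal X\subset\mathbb R^n$ is a compact box with nonempty interior, and $\mathcal Z=\{x:x_i\in\mathbb Z,\ i\in I_z\}$. The other indices form the nonempty set $I_c$, and $f,g$ are continuously differentiable in the corresponding variables. Let $\mathcal F=\{x\in\mathcal X\cap\mathcal Z:g(x)\le0\}$. A *slice* is a subset of $\mathcal X\cap\mathcal Z$ obtained by fixing the integer variables.

Put $D_c=\{\pm e_i:i\in I_c\}$ and $D_z=\{\pm e_i:i\in I_z\}$. Let $D_c(x)$ consist of the directions of $D_c$ that are feasible for $\mathcal X$ at $x$. A point $x\in\mathcal F$ is a *KKT point* if some $\lambda\ge0$ with $\lambda^Tg(x)=0$ satisfies
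$$\Big(\nabla f(x)+\sum_\ell\lambda_\ell\nabla g_\ell(x)\Big)^Td\ge0\qquad\forall d\in D_c(x),$$
where gradients are taken in the continuous variables.

**Definition 2.1** ([1]) A KKT point $x$ is *stationary* if $f(x)\le f(x+d)$ whenever $d\in D_z$ and $x+d\in\mathcal F$. It is *extended stationary* if, in addition, each such neighbor with $f(x+d)=f(x)$ is stationary.

The standing assumptions of [1] are the following.

**Assumption 2.1** For each $x\in\mathcal X$, some $d\in\operatorname{cone}D_c(x)$ satisfies $\nabla g_\ell(x)^Td<0$ for all $\ell$ with $g_\ell(x)\ge0$.

**Assumption 2.2** At least one of the following holds.

(i) The function $g$ does not depend on the integer variables.

(ii) If $v_k\in\mathcal X\cap\mathcal Z$ converges to a point of $\mathcal F$, $d_k\in D_z$ and $v_k+d_k\in\mathcal X$, then the points $v_k+d_k$ are eventually all feasible or eventually all infeasible.

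The penalty function and its natural length scale are
$$P(x;\epsilon)=f(x)+\frac1\epsilon\sum_\ell g_\ell^+(x)^q,\qquad w(\epsilon)=\epsilon^{1/(q-1)},$$
where $q>1$ and $g_\ell^+=\max\{0,g_\ell\}$. We omit $\epsilon$ when it is clear.

Assumption 2.2 enters only through the following implication, for $v_k\in\mathcal X\cap\mathcal Z$, $d\in D_z$ and $v,v+d\in\mathcal F$:
$$v_k\to v,\quad P(v_k;\epsilon_k)\to f(v)\quad\Longrightarrow\quad P(v_k+d;\epsilon_k)\to f(v+d). \tag{2}$$
Under (i), the two penalty terms coincide. Under (ii), interlacing $v_k$ with the constant sequence $v$ shows that $v_k+d$ is eventually feasible.

## 3 The Threshold for the Linesearch Algorithm

### 3.1 Algorithms DFL and EDFL

The parameters are $\theta,\delta\in\,]0,1[$, positive numbers $\gamma,\nu,p,\epsilon_0,\xi_0$, a number $\eta_0\ge0$, and positive trial steps $\tilde\alpha_0^i$, equal to $1$ for $i\in I_z$.

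**Continuous search.** At a point $y$, a step $t>0$ along $d=\pm e_i$ is acceptable if $P(y+td)\le P(y)-\gamma t^2$. The trial step $\tilde\alpha$ is tried in the two directions in turn. If both are rejected, the result is $\alpha=0$ and the next trial step is $\theta\tilde\alpha$. Otherwise the step is repeatedly divided by $\delta$, along the first accepted direction, until a rejection occurs. The last acceptable step $\alpha$ is taken and becomes the next trial step. Steps are cut at the bounds, where expansion stops.

**Discrete search.** This is the same procedure with required decrease $\xi$ and expansion factor $2$. After a failure, the trial step becomes $\max\{1,\lfloor\tilde\alpha/2\rfloor\}$.

**Iteration $k$ of DFL.**

1. From $y_k^1=x_k$, search coordinates $1,\dots,n$ in order, using $\epsilon_k$ and $\xi_k$. This sweep produces $y_k^2,\dots,y_k^{n+1}$. Put $m_k=\max_{i\in I_c}\max\{\alpha_k^i,\tilde\alpha_k^i\}$.
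2. Call the iteration *quiet* if every integer search had trial step $1$ and failed. In that case set $\xi_{k+1}=\theta\xi_k$. If the iteration is quiet, $m_k\le\epsilon_k^p$ and $\|g^+(x_k)\|>\eta_k$, also set $\epsilon_{k+1}=\theta\epsilon_k$. A parameter that is not reduced keeps its value.
3. Set $\eta_{k+1}=\theta\eta_k$. Choose $x_{k+1}\in\mathcal X\cap\mathcal Z$ with $P(x_{k+1};\epsilon_k)\le P(y_k^{n+1};\epsilon_k)$.

**EDFL.** Whenever the initial trial point $\hat y$ along an integer direction satisfies $P(y)-\xi<P(\hat y)\le P(y)+\nu$, a *grid search* is started from $\hat y$. This is a finite procedure that either fails or returns a point of $\mathcal X\cap\mathcal Z$ with value at most $P(y)-\xi$. A returned point counts as a success of the integer search and ends the sweep. The *printed* grid search of [1] is one sweep of continuous and discrete searches from $\hat y$. It uses the current trial steps and tries $+e_i$ before $-e_i$.

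The pseudocode of [1] has $p=q$, and its numerical section uses $p=2$. Where the pseudocode has evident misprints, namely in the direction of expansion and in the test for a quiet iteration, we follow the intended meaning.

Let $K_\xi$ be the set of quiet iterations and $K_\epsilon$ the set of iterations that reduce $\epsilon$. Put $K=K_\epsilon$ if this set is infinite, and $K=K_\xi$ otherwise. Under Assumptions 2.1 and 2.2, [1, Theorem 3.1] asserts that all limit points of $\{x_k\}_K$ are stationary for DFL. Likewise, [1, Proposition 4.2] asserts that they are extended stationary for EDFL.

Our counterexamples always use $x_{k+1}=y_k^{n+1}$, together with the following assumption.

**Assumption 3.1** The numbers $\theta$, $\delta$ and $\tilde\alpha_0^i$, $i\in I_c$, are integer powers of some $\tau\in\,]0,1[$.

### 3.2 Preliminary Results

**Lemma 3.1** *For DFL, and for EDFL with any grid search, $K_\xi$ is infinite and $\xi_k\to0$. If $p(q-1)>1$, then $m_k/w(\epsilon_k)\to0$ along $K$. If $K_\epsilon$ is finite, then $g^+(x_k)\to0$ along $K$.*

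*Proof* If $K_\xi$ were finite, $\xi_k$ and $\epsilon_k$ would eventually be constant. Since $P$ is bounded below, only finitely many integer searches could succeed. The integer trial steps would then fall to $1$, and all later iterations would be quiet, a contradiction.

If $K_\epsilon$ is infinite, then $\epsilon_k\to0$, and $m_k/w(\epsilon_k)\le\epsilon_k^{p-1/(q-1)}$ on $K$. If it is finite, sufficient decrease shows that the accepted continuous steps tend to zero. Each search replaces $\tilde\alpha$ by at most $\max\{\theta\tilde\alpha,\alpha\}$, so $m_k\to0$ along $K$. The updating test then gives $\|g^+(x_k)\|\le\eta_k$ for large $k\in K$. □

For the rest of this subsection, let Assumption 3.1 hold and put
$$\rho=\tau^{-1/2},\qquad \sigma=1-1/\rho,\qquad \mathcal A=\{\rho^i:i\in\mathbb Z\}.$$
We study two continuous variables $(a,b)$, searched in this order, and write
$$u=\rho a,\qquad s=\rho a+b.$$
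Let $M\ge1$, and let $h\in C^1(\mathbb R)$ satisfy $0\le h'\le\sigma$. For the objective $-s+h(u)$ and the constraint $Ms\le0$, we have
$$P=\Phi(s)+h(u),\qquad \Phi(s)=H(s)-s,\qquad H(s)=\omega\,(s^+/\omega)^q,$$
where $\omega=w(\epsilon/M^q)$. The function $\Phi$ is convex, has a unique minimizer, is at least $-\omega$, and increases on $[\omega,\infty[$. By convexity,
$$\frac{H(r)-H(r')}{r-r'}\ge(r/\omega)^{q-1}\qquad(0\le r'<r). \tag{3}$$

A *move* is a change of $a$ or of $b$ that strictly decreases $P$. Its *length* is the absolute change in $s$. It is a *left* or *right* move according as $s$ decreases or increases. It is *regular* if the coordinate changes by plus or minus a power of $\tau$. The length of a regular move is thus an odd power of $\rho$ for $a$, and an even power for $b$.

A move of length $t$ from $s$ satisfies
$$t/\rho<H(s)-H(s-t)\quad\text{(left)},\qquad H(s+t)-H(s)<t\quad\text{(right)}. \tag{4}$$
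Hence left moves start at $s>0$. By (3), a right move that starts at $s\ge0$ ends below $\omega$.

Define
$$\Lambda=\max\Big\{1,\ \frac1{\rho-1}\Big(\frac\rho{\rho-1}\Big)^{1/(q-1)}\Big\},\qquad I(E)=\{s\ge-E:\ H(s)\le E\}.$$
For $E\ge\Lambda\omega$,
$$r\ge(\rho-1)E\quad\Longrightarrow\quad H(r)\ge\frac{\rho r}{\rho-1}\ge r+E. \tag{5}$$
In particular, $I(E)\subset[-E,(\rho-1)E]$. Also, $\Phi\le E$ on $I(E)$.

In the next two lemmas, $\epsilon$ is fixed.

**Lemma 3.2** *Let $E\in\mathcal A$ and $E\ge\Lambda\omega$. Every move from $I(E)$ has length less than $\rho E$. Every regular move from $I(E)$ has length at most $E$ and ends in $I(E)$.*

*Proof* By (4), a left move has length $t<\rho H(s)\le\rho E$. If it is regular, then $t\le E$. It starts at $s>0$ and lowers $H$, so it ends in $I(E)$.

A right move from $s\ge0$ stays in $[0,\omega]\subset I(E)$, and $\omega\le E$.

A right move from $s<0$ to $r$ has $H(r)<t\le E+r$. By (5), $r<(\rho-1)E$, so $t<\rho E$. If it is regular, then $H(r)<t\le E$. □

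The next lemma excludes a sustained zigzag with large steps. This is the reason for the choice $\rho=\tau^{-1/2}$.

**Lemma 3.3** *Let $L,E\in\mathcal A$ with $\Lambda\omega\le L\le E$. In a sequence of regular moves starting in $I(E)$, the number of moves longer than $L$ is bounded in terms of $E/L$ and $\rho$ only.*

*Proof* Call such moves *long*. An *entry* is a move from $s>0$ to $s\le0$, and an *exit* is a move from $s\le0$ to $s>0$. An entry that is not long ends in $I(L)$, so no long move follows it.

Consider a long entry of length $t$ from $s=r$. Then $H(r)>t/\rho\ge L\ge\omega$, so $r>\omega$. The entry ends in $I(t)$. All moves up to and including the next exit are right moves, and by Lemma 3.2 that exit has length $t'\le t$.

Suppose $t'=t$. By parity of the exponent, the exit uses the same coordinate as the entry. After the exit, both $a$ and $b$ are therefore at least as large as before the entry. Since $h$ is nondecreasing and $\Phi$ increases beyond $r$, the value of $P$ has not decreased. This is impossible.

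Thus $t'\le t/\rho$. By (4), the exit ends in $I(t/\rho)$, and so the next entry has length at most $t/\rho$. It follows that there are at most $\log_\rho(E/L)$ long entries.

It remains to count the long moves in a stretch containing no entry or exit. If $s\le0$ in the stretch, all its moves go right. If $s>0$, its long moves are left moves starting above $\omega$, and no right move reaches $\omega$. In both cases the long moves cover nonoverlapping subintervals of $I(E)$, so there are at most $\rho E/L$ of them. □

A *free run* is a run of DFL on this model without bounds or integer variables, so that every iteration is quiet. It is well defined because $P$ is coercive on each coordinate line. All its moves are regular.

*Level $j$* is the set of iterations with $\epsilon_k=\theta^j\epsilon_0$. We write $\omega_j$ and $H_j$ for the corresponding $\omega$ and $H$, and put $\Delta_j=(\theta^j\epsilon_0)^p$. Within level $j$, the interval $I(E)$ is defined by $H_j$.

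**Lemma 3.4** *In a free run, the following hold.*

(i) *If $k$ is the last iteration of level $j$, then $s_{k+1}\ge-C\Delta_j$ and $H_{j+1}(s_{k+1})\le C(\Delta_j+\omega_j)$. The constant $C$ is independent of $j$, $h$ and $x_0$.*

(ii) *If $P(x_0;\epsilon_0)-\inf_kh(u_k)\le Q<\infty$, then every level ends. Level $j$ ends by an iteration $k_j$ that depends on $h$ and $x_0$ only through $Q$.*

*Proof* (i) We have $s_k>0$ and $m_k\le\Delta_j$. If the search along $a$ makes a right move, then $s_k<\omega_j$. Otherwise it rejects a left step of length $t\le\rho\Delta_j/\delta$, and so
$$H_j(s_k)-H_j(s_k-t)<t+\gamma t^2\le C_1t,\qquad C_1=1+\gamma\rho\Delta_0/\delta.$$
If $t\ge s_k$, this gives $H_j(s_k)\le C_1t$. If $t<s_k$, then (3) gives $s_k\le C_1^{1/(q-1)}\omega_j$. In all cases, $H_j(s_k)=O(\Delta_j+\omega_j)$.

The sweep does not increase $P$, and it changes $s$ and $u$ by at most $(\rho+1)\Delta_j$. Hence it raises $H_j$ by at most $2(\rho+1)\Delta_j$. Since $H_{j+1}=H_j/\theta$, point (i) follows.

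(ii) By (i), the updates of $\epsilon$ raise $P$ by at most $C\sum_j(\Delta_j+\omega_j)<\infty$ in total. Since $\Phi\ge-\omega_0$, sufficient decrease bounds $\sum_{k,i}(\alpha_k^i)^2$ in terms of $Q$. The inequality $(\tilde\alpha_{k+1}^i)^2\le\theta^2(\tilde\alpha_k^i)^2+(\alpha_k^i)^2$ then bounds $\sum_km_k^2$ as well. Thus, for each $c>0$, the number of iterations with $\max\{m_k,\eta_k\}>c$ is bounded in terms of $c$ and $Q$.

Choose $0<c_j\le\min\{\Delta_j,\delta/(2\gamma)\}$ such that $H_j'(s)\le1/2$ for $s\le(1+\rho+1/\delta)c_j$. It suffices to show that an iteration of level $j$ with $\max\{m_k,\eta_k\}\le c_j$ ends the level.

If it does not, then $s_k\le\eta_k$. The search along $b$ then takes place where $H_j'\le1/2$, with steps at most $1/(2\gamma)$. It rejects every left step and accepts every right step that it tries. But a search that accepts no left step can only stop after rejecting a right step, a contradiction. □

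### 3.3 Main Results

**Theorem 3.1** *Let $p(q-1)>1$, and let Assumptions 2.1 and 2.2 hold. For DFL, and for EDFL with any grid search, every limit point $x^\star$ of $\{x_k\}_K$ is stationary. Along the corresponding subsequence, $y_k^i\to x^\star$ and $P(y_k^i;\epsilon_k)\to f(x^\star)$ for all $i$.*

*Proof* We work along the subsequence. The points $y_k^i$ lie in the slice of $x_k$, within distance $nm_k=o(w(\epsilon_k))$ of it.

Let $d=\pm e_i\in D_c(x^\star)$. For large $k$, no step along $d$ is cut. If the search along coordinate $i$ fails, or succeeds along $d$, then for some $0<t\le m_k/\delta$,
$$P(y_k^i+td)-P(y_k^i)>-\gamma t^2.$$
If it succeeds along $-d$, then the step $\alpha_k^i$ from $y_k^{i+1}$ along $d$ increases $P$.

By Lemma 3.1 and Proposition A.1 in the Appendix, $x^\star$ is a KKT point and $g^+(x_k)/w(\epsilon_k)$ is bounded. So is $g^+(y_k^i)/w(\epsilon_k)$, because $g$ is Lipschitz on each slice. The penalty term equals $\sum_\ell g_\ell^+\,(g_\ell^+/w)^{q-1}$, and it therefore tends to zero at $y_k^i$.

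Finally, let $d=\pm e_i\in D_z$ with $x^\star+d\in\mathcal F$. As the iteration is quiet, $P(y_k^i+d)>P(y_k^i)-\xi_k$. By (2), $f(x^\star+d)\ge f(x^\star)$. □

**Theorem 3.2** *Let $p(q-1)\le1$ and let Assumption 3.1 hold. Choose $M\ge1$ such that $\epsilon_0^p\ge\rho\Lambda\,w(\epsilon_0/M^q)$, and consider*
$$\min\ -a-b+(\nu+1)\zeta\quad\text{s.t.}\quad M(\rho a+b)\le0,\quad |a|,|b|\le R,\quad \zeta\in\{0,1\}. \tag{6}$$
*This problem satisfies Assumptions 2.1 and 2.2. For every bounded $S\subset\mathbb R^2$, there is $R_0$ with the following property. If $R>R_0$ and $x_0\in S\times\{0\}$, the iterates of DFL and EDFL stay in $[-R_0,R_0]^2\times\{0\}$ and converge to a feasible point that is not a KKT point.*

*Proof* Assumption 2.2(i) is clear. Assumption 2.1 holds with the direction from $(a,b)$ to $(-R,-R)$.

Consider the free run with $h(u)=\sigma u$, whose objective is $-a-b$. Below, $C$ denotes constants independent of $j$ and of the starting point in $S$.

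Since $p(q-1)\le1$, the ratio $\Delta_j/\omega_j$ is nondecreasing, and so $\Delta_j\ge\rho\Lambda\omega_j$. Choose $L_j\in\mathcal A$ with $\Delta_j/\rho<L_j\le\Delta_j$. By Lemma 3.4(i), and by the boundedness of $S$ when $j=0$, level $j$ starts in $I(E_j)$ for some $E_j\in\mathcal A$ with $L_j\le E_j\le C\Delta_j$. We may also assume that its initial trial steps are at most $E_j$, since for $j\ge1$ they are at most $\Delta_{j-1}$.

By Lemmas 3.2 and 3.3, all moves of level $j$ have length at most $E_j$, and at most $C$ of them are longer than $L_j$. A trial step exceeding $\Delta_j$ equals $\theta^i$ times either an initial trial step of the level or the step of one of these long moves. Here $i$ counts the intervening failures, and $\theta^iE_j>\Delta_j$ bounds it. Hence at most $C$ iterations of level $j$ have $m_k>\Delta_j$.

Every other iteration of the level, except the last, has $Ms_k\le\eta_k$. In such an iteration, (4) shows that a left move of $a$ has length at most
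$$\rho H_j(s_k)\le\rho\eta_k^q/\epsilon_k\le\rho\eta_0^q\,\theta^{(q-1)k}/\epsilon_0.$$
The total leftward movement of $u$ over the whole run is therefore at most
$$C\sum_j\Delta_j+C\sum_k\theta^{(q-1)k}<\infty. \tag{7}$$

In particular, $u_k$ is bounded below. By Lemma 3.4(ii) every level ends, and so $s_k\to0$. By Lemma 3.4(i), $P$ is bounded above along the run, and hence so is $u_k$. Together with (7), this shows that $u_k$ converges. All iterates and trial points lie in a square $[-R_0,R_0]^2$, uniformly over $S$.

For $R>R_0$, no continuous step in (6) is cut. Setting $\zeta=1$ raises $P$ by $\nu+1$, so all integer searches fail and no grid search starts. Both algorithms thus reproduce the free run. At its limit the bounds on $a,b$ are inactive, and $(1,1)$ is not a multiple of $(\rho,1)$. The limit is therefore not a KKT point. □

Setting $p=q$ and solving $q(q-1)>1$ gives the following.

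**Corollary 3.1** *For a given $q>1$, the assertion of [1, Theorem 3.1] holds for all admissible problems and parameters if and only if $q>(1+\sqrt5)/2$.*

For a concrete instance, take $\theta=\delta=1/2$, unit trial steps, $\epsilon_0=10^{-3}$, $p\le2$ and $q\le4/3$. Then $M=1$ is allowed, and the continuous problem is to minimize $-a-b$ subject to $\sqrt2\,a+b\le0$. The optimal value of (6) is $-\sigma R$, so the error at the limit is unbounded as $R$ grows.

The gap in [1] lies in its Proposition 7.1, which requires steps of size $o(\epsilon_k)$. For $q<2$ this is weaker than $o(w(\epsilon_k))$, and Theorem 3.2 with $1<p\le1/(q-1)$ shows that it is insufficient.

## 4 Convergence to Extended Stationary Points

Throughout this section, $p(q-1)>1$. We measure a grid search by the number of steps in the path that it follows.

**Definition 4.1** Let $N$ be a function of $\epsilon$ with positive integer values. A grid search has *budget $N$* if every point that it returns can be reached from $\hat y$ by at most $N(\epsilon)$ coordinate steps in $\mathcal X\cap\mathcal Z$ such that:

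(a) each step strictly decreases $P(\cdot;\epsilon)$;

(b) each continuous step has size a power of $\tau$, except possibly the first one that ends at a bound and those after it;

(c) no point of the path lies in the slice of $y$.

There is no restriction on the order of the coordinates, on the choice of the powers, or on the information used to find the path.

### 4.1 Preliminary Results

We use the model of Section 3.2 with $M=1$, under Assumption 3.1. Put $C_\rho=\rho+\rho/(\rho-1)$.

**Lemma 4.1** *Fix $\epsilon$, and let $E\in\mathcal A$ with $E\ge\Lambda\omega$. A sequence of regular moves from $I(E)$, each of which strictly decreases $\Phi$, has total length at most $C_\rho E$.*

*Proof* Let $s^\circ$ minimize $\Phi$. The visited values $s\le s^\circ$ form a strictly increasing sequence, and the visited values $s>s^\circ$ form a strictly decreasing one. Moves that stay on one side therefore cover nonoverlapping subintervals of $I(E)$, of total length at most $\rho E$. Moves that change side cover strictly nested intervals. Their lengths are distinct elements of $\mathcal A$ not exceeding $E$, with sum at most $\rho E/(\rho-1)$. □

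Since $\Delta_j=O(\omega_j)$, Lemmas 3.2 and 3.4(i) provide numbers $E_j\in\mathcal A$, independent of $h$ and $u_0$, with
$$\Lambda\omega_j\le E_j=O(\omega_j),$$
such that every free run with $s_0=0$ stays in $I(E_j)$ throughout level $j$. We now show that convergence along the constraint can nevertheless be arbitrarily slow.

**Proposition 4.1** *Let $\beta_j>0$ and $\beta_j\to0$. There are a convex $h\in C^1(\mathbb R)$ and a starting point with $s_0=0$ such that:*

(i) *$h=0$ on $]-\infty,0]$, and $0<h'\le\sigma/4$ on $]0,\infty[$;*

(ii) *the free run has infinitely many levels, and $u\ge\beta_j$ throughout level $j$;*

(iii) *the free run converges to the origin.*

*Proof* With $\beta_{-1}=\beta_0$, put
$$U_j=\sup_{i\ge j-1}\beta_i+(C_\rho+1)\sum_{i\ge j}E_i.$$
Then $U_j\downarrow0$, $U_{j+1}\ge\beta_j$, and $U_j-U_{j+1}\ge(C_\rho+1)E_j$. Start at $s_0=0$, $u_0=U_0$.

Lemma 3.4(ii), with $Q=\sigma U_0/4$, gives bounds $k_j$ that are valid for every $h$ satisfying (i). We may take them strictly increasing. Set
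$$\vartheta_j=\min\Big\{\frac\sigma4,\ \frac{\gamma\theta^{k_j}}{2\rho}\min_i\tilde\alpha_0^i\Big\}.$$
Let $h'$ equal $\vartheta_j$ at $U_j$, be affine between consecutive nodes, equal $\vartheta_0$ beyond $U_0$, and vanish on $]-\infty,0]$. With $h(0)=0$, this defines a convex $C^1$ function satisfying (i).

In a free run, trial steps shrink by at most a factor $\theta$ per iteration. Every step $\alpha$ accepted in level $j$ is thus at least $\theta^{k_j}\min_i\tilde\alpha_0^i$. If such a step starts at $u\le U_j$, it lowers $h$ by at most $\rho\vartheta_j\alpha\le\gamma\alpha^2/2$. Since it lowers $P$ by at least $\gamma\alpha^2$, it strictly decreases $\Phi$.

Suppose that level $j$ starts with $u\ge U_j$. At any moment of the level with $u<U_j$, consider the moves made since $u$ was last at least $U_j$. The first has length at most $E_j$. By Lemma 4.1, the others have total length at most $C_\rho E_j$. Hence $u\ge U_{j+1}$ throughout the level, and (ii) follows by induction.

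We have $s_k\to0$ and $u_k>0$. Since $P$ is bounded above and $h(u)\to\infty$ as $u\to\infty$, the run is bounded. It is therefore also a run of DFL on a large box, and Theorem 3.1 applies. At a KKT point interior to the box we must have $h'(u)=0$. Thus $u_k\to0$ and $P(x_k;\epsilon_k)\to0$ along $K_\epsilon$.

By Lemma 3.4(i), the increase of $P$ at an update tends to zero, so $\limsup_kP(x_k;\epsilon_k)\le0$. Since $h(u_k)\le P(x_k;\epsilon_k)+\omega_j$ in level $j$, the whole sequence $u_k$ tends to zero. □

### 4.2 Main Results

**Theorem 4.1** *Let $p(q-1)>1$, let Assumption 3.1 hold, and let $N(\epsilon)=o(\epsilon^{-1/(q-1)})$ as $\epsilon\to0$. There are a problem satisfying Assumptions 2.1 and 2.2, and a starting point, such that EDFL converges to a point that is not extended stationary. This happens for every grid search with budget $N$, and also for the printed grid search. The problem has two continuous variables, one integer variable, one linear constraint, and an objective that is convex on each slice.*

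*Proof* Put $N_j=\max\{3,N(\theta^j\epsilon_0)\}$. Apply Proposition 4.1 with
$$\beta_j=(2N_j+8/\sigma)E_j+4\theta^j\xi_0/\sigma,$$
which tends to zero. With the resulting $h$, define
$$h_0=h,\qquad h_1(u)=\sigma u,\qquad h_2(u)=\sigma u/2.$$
Consider, in the variables $(a,b,\zeta)$, the problem
$$\min\ -s+h_\zeta(u)\quad\text{s.t.}\quad s\le0,\quad |a|,|b|\le R,\quad \zeta\in\{0,1,2\}. \tag{8}$$
Assumptions 2.1 and 2.2 hold as for (6). Start from the point given by Proposition 4.1, with $\zeta=0$. Choose $R$ so that the open square contains all trial points of the free run, and all points within distance $\sup_j(N_j+\rho)E_j$ of that run.

We show by induction that every integer search fails, so that EDFL reproduces the free run. In level $j$, the integer search starts at a point $y=(a,b,0)$ with $s\in I(E_j)$ and $u\ge\beta_j$. Therefore
$$P(y)\le E_j+\sigma u/4.$$
The only integer trial point is $\hat y=(a,b,1)$.

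Consider a path from $\hat y$ with at most $N_j$ steps that satisfies (a)–(c). Its integer steps leave $s$ and $u$ unchanged. Its continuous steps are moves to which Lemma 3.2 applies, because $h_1$ and $h_2$ have slopes in $[0,\sigma]$. Inductively, each move has length less than $\rho E_j$ and cannot reach a bound. It is therefore regular, has length at most $E_j$, and ends in $I(E_j)$.

Every point $y'$ of the path, including $\hat y$, thus has $u'\ge u-N_jE_j\ge u/2>0$. Consequently,
$$P(y')-P(y)\ge-E_j+\frac\sigma2(u-N_jE_j)-E_j-\frac{\sigma u}4=\frac\sigma4\big(u-(2N_j+8/\sigma)E_j\big)\ge0.$$
So $\hat y$ is rejected, and every grid search with budget $N$ fails.

The printed grid search first makes at most two moves with $\zeta=1$, which are regular by the same argument. It then tries $\zeta=2$. This lowers $P$ by
$$\sigma u'/2\ge\sigma u/4\ge\theta^j\xi_0\ge\xi_k.$$
The step is accepted, and $\zeta=0$ is not tried. The resulting path has at most three steps and satisfies (a)–(c), so the printed search fails too.

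The iterates converge to $(0,0,0)$. Its neighbor $(0,0,1)$ is feasible and has the same objective value. On that slice the objective is $-a-b$, so the neighbor is not a KKT point. □

Theorems 3.2 and 4.1 together disprove [1, Proposition 4.2] for every $q>1$, including $q=2$. The argument given there shows that the steps of the grid search tend to zero, but it does not compare them with the penalty parameter.

The lower bound is attained by the following procedure. Fix any $c>0$ and $\tau\in\,]0,1[$, and put $\mu_k=\max_{i\in I_c}\tilde\alpha_k^i$.

**Greedy grid search.**

1. Examine the points $\hat y+d\in\mathcal X$, $d\in D_z$, outside the slice of $y$. If one has value at most $P(y)-\xi_k$, return it.
2. Set $v=\hat y$, and repeat the following at most $\lceil c/w(\epsilon_k)\rceil$ times. Consider the points $v+td\in\mathcal X$ with $d\in D_c$ and $t$ a power of $\tau$ in $[\mu_k,w(\epsilon_k)]$. If none strictly improves $P(v)$, fail. Otherwise replace $v$ by a best one, and return it if $P(v)\le P(y)-\xi_k$.
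3. Fail.

This search has budget $N(\epsilon)=\lceil c\,\epsilon^{-1/(q-1)}\rceil$.

**Theorem 4.2** *Let $p(q-1)>1$, and let Assumptions 2.1 and 2.2 hold. For EDFL with the greedy grid search and any $c>0$, every limit point of $\{x_k\}_K$ is extended stationary.*

*Proof* Let $x^\star$ be such a limit point. We work along the corresponding subsequence and write $w_k=w(\epsilon_k)$. By Theorem 3.1, $x^\star$ is stationary.

Let $\bar x=x^\star+d\in\mathcal F$, with $d=\pm e_i\in D_z$ and $f(\bar x)=f(x^\star)$. Put $y_k=y_k^i$ and $\hat y_k=y_k+d$. By Theorem 3.1 and (2),
$$P(y_k)\to f(x^\star),\qquad P(\hat y_k)\to f(\bar x)=f(x^\star). \tag{9}$$
For large $k$ the grid search is therefore started from $\hat y_k$, and it fails because the iteration is quiet.

Let $d'\in D_z$ with $\bar x+d'\in\mathcal F\setminus\{x^\star\}$. Step 1 gives $P(\hat y_k+d')>P(y_k)-\xi_k$. By (2) and (9), $f(\bar x+d')\ge f(\bar x)$. It remains to show that $\bar x$ is a KKT point.

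Suppose it is not. We claim that there is $r\in\,]0,1[$ with the following property. For each $\epsilon\in\,]0,\epsilon_0]$ and each $v$ in the slice of $\bar x$ with $\|v-\bar x\|\le r$, some $e\in D_c(\bar x)$ satisfies
$$v+te\in\mathcal X,\qquad P(v+te;\epsilon)\le P(v;\epsilon)-rt\qquad\text{for all }0<t\le r\,w(\epsilon). \tag{10}$$
The inclusion holds for every $e\in D_c(\bar x)$ once $r$ is small. If the claim failed along a sequence $r\to0$, the offending points, parameters and steps would satisfy the hypotheses of Proposition A.1. Then $\bar x$ would be a KKT point. This proves the claim.

For large $k$ we have $\|\hat y_k-\bar x\|\le r/2$ and, by Lemma 3.1, $\mu_k\le\tau rw_k$. Step 2 then tests a steplength in $]\tau rw_k,rw_k]$. Its steps have size at most $w_k$, so the first $\lceil r/(2w_k)\rceil$ of them start within distance $r$ of $\bar x$. By (10), each of these lowers $P$ by at least $\tau r^2w_k$.

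Before it can fail, Step 2 therefore lowers $P$ by at least $\tau r^2\min\{c,r/2\}$. This is a positive constant, whereas $P(\hat y_k)-P(y_k)+\xi_k\to0$. Hence the search succeeds for large $k$, a contradiction. □

Proposition 4.1 also settles the role of Assumption 2.2. A related failure, caused by the penalty at a neighboring point, is described for augmented Lagrangian methods with swaps in [13, Section 4.3].

**Corollary 4.1** *Let $p(q-1)>1$ and let Assumption 3.1 hold. There is a problem satisfying Assumption 2.1, with convex slices, on which DFL converges to a feasible point that has a strictly better feasible neighbor.*

*Proof* Apply Proposition 4.1 with $\beta_j=(\theta^j\epsilon_0)^{1/q}$. On a large square, with $\zeta\in\{0,1\}$, minimize $-s+h(u)-\zeta$ subject to $s\le0$ and $\zeta u+\zeta-1\le0$. The direction toward $(-R,-R)$ verifies Assumption 2.1.

Start with $\zeta=0$. Along the free run, changing $\zeta$ to $1$ changes $P$ by $u^q/\epsilon_k-1\ge0$. Hence all discrete searches fail, and DFL converges to $(0,0,0)$, with value $0$. The neighbor $(0,0,1)$ is feasible and has value $-1$. □

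**Remark 4.1** The restriction on steplengths is essential in Lemma 3.2. Let $h(u)=\sigma u$ and $H(s)=e\ge\omega$. A left step along $a$ of length $\sqrt\rho\,e$ is a move. So is the following right step along $b$ to the point where $H=\sqrt\rho\,e$. Repeating this pair covers a unit distance in $O(\log(1/\omega))$ moves. From $s=\omega$, regular moves need $\Omega(1/\omega)$.

## 5 Conclusions

Both algorithms of [1] are governed by the length $\epsilon^{1/(q-1)}$. The stepsize tolerance $\epsilon^p$ must be small compared with this length, which for the printed rule means that $q$ exceeds the golden ratio. Within the class of Definition 4.1, the budget of the grid search must be of the order of its reciprocal. For the quadratic penalty, DFL keeps its guarantee, while the grid search needs a budget of order $1/\epsilon$ in place of one sweep.

Two cases are not covered by our negative results: stepsize parameters that are not powers of a common number, and general grid searches that may return to the current slice.

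## Appendix: Technical Result

The following is a corrected form of [1, Proposition 7.1], with $w(\epsilon_k)$ in place of $\epsilon_k$. The normalization argument is standard.

**Proposition A.1** *Let Assumption 2.1 hold. Let $0<\epsilon_k\le\epsilon_0$, $w_k=w(\epsilon_k)$, and $x_k\to\bar x$ in $\mathcal X\cap\mathcal Z$. Suppose that $\epsilon_k\to0$ or $\bar x\in\mathcal F$. Suppose also that, for each $d\in D_c(\bar x)$ and all large $k$, there are $t_k>0$ and $v_k$ such that $v_k$ and $v_k+t_kd$ lie in the slice of $x_k$, and*
$$\frac{\|v_k-x_k\|+t_k}{w_k}\to0,\qquad \liminf_k\frac{P(v_k+t_kd;\epsilon_k)-P(v_k;\epsilon_k)}{t_k}\ge0.$$
*Then $g^+(x_k)/w_k$ is bounded and $\bar x$ is a KKT point.*

*Proof* Put $r_k=g^+(x_k)/w_k$ and fix $d\in D_c(\bar x)$. The mean value theorem gives points $v_k'$ with $\|v_k'-x_k\|=o(w_k)$ and
$$\nabla f(v_k')^Td+q\sum_\ell\big(g_\ell^+(v_k')/w_k\big)^{q-1}\nabla g_\ell(v_k')^Td\ge-o(1). \tag{11}$$
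Since $g$ is Lipschitz on each slice, $g^+(v_k')/w_k=r_k+o(1)$.

Suppose that, along a subsequence, $\|r_k\|\to\infty$ and $r_k/\|r_k\|\to\bar r$. Then $\bar r$ is nonnegative and nonzero, and $\bar r_\ell=0$ whenever $g_\ell(\bar x)<0$. Dividing (11) by $\|r_k\|^{q-1}$ and passing to the limit gives
$$\sum_\ell\bar r_\ell^{\,q-1}\nabla g_\ell(\bar x)^Td\ge0\qquad\forall d\in D_c(\bar x).$$
This contradicts Assumption 2.1, so $r_k$ is bounded. If $\epsilon_k\to0$, it follows that $g^+(x_k)\to0$. Thus $\bar x\in\mathcal F$ in either case.

Finally, take a subsequence with $r_k\to\bar r$, and put $\lambda_\ell=q\bar r_\ell^{\,q-1}$. These multipliers vanish on the inactive constraints, and the limit of (11) is the KKT condition. □
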